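# Templates Determine the Diameter and the Exploration Cost of Almost Every Task

Claude

*Autonomous unpublished manuscript*

## Abstract

A transition template lists the transition probabilities of a state-action pair and discards the states they lead to. We ask how much of a task's difficulty survives this loss. For any finite template library with given frequencies, almost every way of attaching the probabilities to $S$ states gives the same answer. On the closed communicating part of the task, the optimal travel time between typical states is $S^{1/\beta+o(1)}$ and the diameter is $D=S^{1/\beta+1/\kappa+o(1)}$. The exponents $\beta$ and $\kappa$ solve two scalar equations in the template entries. Sampling every state-action pair of this part $m$ times along one trajectory takes $m(S+D)S^{o(1)}$ steps, where existing guarantees give $mSD$. A learner with no prior knowledge attains this cost, and an agent given the full model cannot improve its exponent.

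## 1 Introduction

*Template learning* (TempLe; Sun, Yin and Huang 2021) transfers sorted transition vectors between reinforcement learning tasks. A task then has two parts: its templates, which are shared, and its *wiring*, which says where each probability leads. The guarantees for TempLe involve two quantities that appear to belong to the wiring.

*(1) The diameter.* It enters as a free parameter $D$, and its size decides which of the two TempLe algorithms has the better bound.

*(2) The exploration cost.* Identifying templates takes some number $m$ of samples from every pair. With $A$ actions, the analysis reserves $\tilde O(mSAD)$ steps per task for this purpose.

Do the templates say anything about these quantities? In the worst case they say little. The template $(1/2,1/2)$ can be wired into a chain where each step advances or resets, and the diameter is then exponential. We show that such wirings are exceptional. With this template and two actions, almost every wiring has diameter $S^{0.77\ldots}$ and can be explored in $S^{1+o(1)}$ steps. For the template $(0.99,0.01)$, both exponents are about $1.46$.

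**Summary of Contributions:** **(1)** For every finite library, we find the exponents of the typical travel time and of the diameter. **(2)** We prove a hitting bound that holds for all target sets simultaneously. **(3)** We find the optimal exponent of the exploration cost and show that a simple learner attains it.

## 2 Related Work

**Transitions Known up to Permutation.** Asadi et al. (2019), Sun, Yin and Huang (2021), and Maillard and Talebi (2024) use this structure to sharpen estimates. Our subject is what it implies about reaching states. Random wiring is also the idea behind the Garnet benchmarks, which go back to Archibald, McKinnon and Thomas (1995).

**Collecting Samples Online.** TempLe follows Brunskill and Li (2013) in charging $D$ steps per sample. For unknown communicating MDPs, Tarbouriech et al. (2021) prove the bound $\tilde O(mSAD+D^{3/2}S^2A)$. They show that a travel cost for every sample is unavoidable in the worst case, and they note the difficulty of competing with the best schedule for a known model. Theorem 5 matches that schedule within a factor $S^{o(1)}$ on almost every wiring.

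**Walks on Random Graphs.** Bordenave, Caputo and Salez (2019) determine the mixing time of chains with randomly permuted rows. Addario-Berry, Balle and Perarnau (2020) find the graph diameter and extreme stationary values of random $r$-out digraphs. Georgakopoulos et al. (2019) give sublinear upper bounds for hitting times on expanders when a controller chooses between two sampled neighbors.

**Comparison with Cai and Perarnau (2020).** This is the closest work. It shows that simple random walk on a bounded-degree directed configuration model has maximal hitting time and cover time $S^{1+C+o(1)}$. The constant $C$ comes from thin in-neighborhoods with improbable paths, and our exponent $\kappa$ uses their mechanism. Related ideas appear in first-passage percolation (Amini and Lelarge 2015) and in the negative moments of branching limits (Liu 2001). Control requires two further results: a lower bound against every adaptive policy, and an upper bound for every set a learner might leave unvisited. It also separates the hitting exponent from the covering exponent. To our knowledge, neither was known for random MDPs with stochastic actions.

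## 3 Preliminaries and Notations

**Tasks and Templates.** A task has $S$ states and a fixed number $A\ge2$ of actions. A template is a non-increasing probability vector of finite support, padded with zeros to length $S$. Rewards play no role below.

**Travel Times.** Let $H(s,U)$ be the minimum over policies of the expected time to reach the set $U$ from $s$. The *core* $\mathcal S^\circ$ consists of the states that are reachable from every state. It is closed and communicating. The diameter (Jaksch, Ortner and Auer 2010) is taken on the core:
$$D=\max_{s,t\in\mathcal S^\circ}H(s,t).$$
This restriction is needed because a random wiring leaves some states with no incoming transition.

**Asymptotics.** The library is fixed and $S\to\infty$. "Whp" means with probability tending to one. Constants may depend on all fixed parameters. Throughout, $L=\lceil\ln^2S\rceil$.

## 4 Exploring with Templates

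### 4.1 Random Wirings

**Definition 1 (Random Wiring).** Assign a template from a finite library to each state-action pair. Let $W$ be the set of positive entries used. Assume that each $w\in W$ occurs $\lambda_wS+O(S^{2/3})$ times in the task, where $\lambda_w>0$ is fixed. A *random wiring* applies an independent uniform permutation of the states to each pair's template.

The assignment is otherwise arbitrary. For example, the assumption holds whp when states draw their landforms independently.

### 4.2 Two Exponents of a Library

**Definition 2 (Template Exponents).** Put
$$\psi(x)=\sum_{w\in W}\lambda_ww^x,\qquad\lambda=\psi(0),$$
and let $q\in(0,1)$ solve $q=e^{-\lambda(1-q)}$. Define $\beta>1$, $\kappa>0$ and $\theta$ by
$$\psi(\beta)=1,\qquad q\,\psi(-\kappa)=1,\qquad\theta=\frac1\beta+\frac1\kappa .$$
An exponent is $\infty$ if its equation has no solution, and $1/\infty=0$.

We have $\psi(1)=A>1$ and $q\lambda<1$. Hence $\beta=\infty$ exactly when $\lambda_1\ge1$, that is, when states have at least one deterministic action on average. Likewise, $\kappa=\infty$ exactly when all actions are deterministic.

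Informally, about $p^{-\beta}$ states have a path of probability at least $p$ to a typical target. For a fraction of about $y^{-\kappa}$ of the targets, all long incoming paths pass through a corridor that costs a further factor $y$.

### 4.3 The Learner

Algorithm 1 is the exploration step of $E^3$ (Kearns and Singh 2002), with planning horizon $L$. This horizon is usually far below $D$, so a round may have little chance of success. Its advantage is that polylogarithmically many samples per pair estimate that chance within a constant factor.

**Algorithm 1** (input: $S,A,m$)

1. Call a pair *known* once it has $\max\{m,L^3\}$ samples, and then freeze its empirical transition vector.
2. Stop if no unknown pair is reachable from the current state in the empirical model.
3. By dynamic programming, find a policy that maximizes the empirical probability of playing an unknown pair within $L$ steps.
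4. Follow it until an unknown pair is played or $L$ steps pass. Return to Step 2.

## 5 Theoretical Analysis

Each theorem concerns a random wiring and holds for every fixed $\delta>0$. Complete proofs are in Appendix B.

**Theorem 3 (Diameter and Typical Travel Time).** *Whp, $|\mathcal S^\circ|=\Omega(S)$ and*
$$S^{\theta-\delta}\le D\le S^{\theta+\delta}.$$
*Moreover, whp all but $o(S^2)$ pairs $s,t\in\mathcal S^\circ$ satisfy*
$$S^{1/\beta-\delta}\le H(s,t)\le S^{1/\beta+\delta}.$$

**Remark.** (1) Typical travel is always sublinear, and it is subpolynomial exactly when $\lambda_1\ge1$. (2) The diameter grows polynomially unless every action is deterministic. (3) The finite-model version of TempLe improves on the online bound when $D|\mathcal M|^2<SA$, where $|\mathcal M|$ counts the models. For typical wirings, this permits about $S^{(1-\theta)/2}$ models if $\theta<1$, and none if $\theta>1$.

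**Theorem 4 (Reaching Every Set).** *Whp, for every nonempty $U\subseteq\mathcal S^\circ$ and every starting state, some policy reaches $U$ in fewer than $L$ steps with probability at least*
$$(|U|/S)^\theta S^{-\delta}.$$

**Proof Sketch.** A controller can leave any sufficiently small set with certainty in $O(\ln S)$ steps. So it suffices that most states have a probable path to $U$, which we prove through a renewal inequality that is uniform over target sets. For the lower bounds in Theorem 3, we show that near a target no policy beats the most probable path by more than a constant factor.

**Theorem 5 (Exploration Cost).** *Let $m=m(S)\ge1$.*

*(a) From any initial state, whp Algorithm 1 samples every core pair at least $m$ times and stops within $mS^{\max\{1,\theta\}+\delta}$ steps.*

*(b) From a uniform initial state, every agent whp needs at least $mS^{\max\{1,\theta\}-\delta}$ steps to collect these samples, even if it is told the wiring.*

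**Remark.** (1) When $\theta\le1$, one trajectory covers the core almost as fast as a generative model. (2) Whp every entry estimated by Algorithm 1 has relative error at most $1/L$. If the library is known from earlier tasks, rounding therefore recovers the core's transition probabilities exactly.

**Comparison with Existing Guarantees.** The budget $\tilde O(mSAD)$ equals $mS^{1+\theta+o(1)}$ here. Theorem 5 saves a factor $S^{\min\{1,\theta\}-o(1)}$, and no further polynomial saving is possible.

**Comparison with Random Actions.** Choosing actions uniformly gives a one-action task with entries $w/A$. Our lower-bound proof needs only two edges per state, so it applies to this task. It gives a worst hitting time of at least $S^{1+1/\kappa'-o(1)}$, where $qA^{\kappa'}\psi(-\kappa')=1$. Since $\kappa'<\kappa$, directed exploration is polynomially faster for every library.

## 6 Numerical Examples

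The table evaluates the formulas to two decimals; it reports no simulations. The first three rows use the interior templates of TempLe's mazes, wired at random.

| Library | $A$ | Typical travel $1/\beta$ | Diameter $\theta$ | Exploration $\max\{1,\theta\}$ | Random actions, at least |
|---|---|---|---|---|---|
| Marble $(.8,.1,.1)$ | 4 | 0.16 | 0.39 | 1 | 1.37 |
| Ice $(.6,.2,.2)$ | 4 | 0.35 | 0.51 | 1 | 1.30 |
| Sand $(1)$, marble and ice in equal shares | 4 | 0 | 0.28 | 1 | 1.45 |
| $(.5,.5)$ | 2 | 0.50 | 0.77 | 1 | 1.55 |
| $(.99,.01)$ | 2 | 0.01 | 1.46 | 1.46 | 2.67 |

In the last row, low noise speeds up typical travel but enlarges the diameter. Some states can be entered only through a long run of slips.

## 7 Conclusion and Discussion

For almost every wiring, template frequencies determine the exponents of travel time, diameter and exploration cost. The results do not cover structured wirings such as grids. They measure the cost of covering a task, which may exceed the cost of optimizing one reward. It remains open to sharpen the $S^{o(1)}$ factors and to treat infinite libraries with arbitrarily small entries.

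# Appendix

## A Additional Definitions

**Edges.** Each positive entry $w$ of the template of $(s,a)$ is an *edge* with tail $s$, action $a$ and weight $w$. The wiring chooses its head. Every state has between $2$ and $\Delta$ outgoing edges, for a constant $\Delta$.

In the proofs, heads are independent and uniform, and parallel edges of one action add their weights. The event that every pair has distinct heads has probability $(1-O(1/S))^{SA}=\Omega(1)$. Conditioning on it gives Definition 1, so whp statements carry over. Whp all in-degrees are at most $L$, since $S\Delta^L/L!\to0$.

**Lengths and Balls.** Fix $\eta\ge0$ and give an edge of weight $w$ the length $\ell_w=\eta+\ln(1/w)$. Put
$$\ell^*=\max_w\ell_w,\qquad\Psi(x)=\sum_w\lambda_we^{-x\ell_w}=e^{-\eta x}\psi(x).$$
A path of length $r$ can be followed with probability at least $e^{-r}$. If $\eta>0$, it has at most $r/\eta$ edges.

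Let $d(s,X)$ be the shortest length of a path from $s$ to $X$. Let $B_r(X)=\{s:d(s,X)\le r\}$, which is empty for $r<0$.

**Searches.** A *search* from $t$ grows a tree rooted at $t$. The depth of a vertex is the length of its tree path to $t$.

Each step selects an unprocessed tree vertex of least depth, breaking ties by order of discovery, and processes it by revealing all edges into it. Each previously unseen tail becomes a child through its first revealed edge, and siblings are ordered by weight. The search stops after $L$ steps, or when no unprocessed vertex remains. It is *clean* if all revealed edges have distinct, previously unseen tails.

Let $Q(t)$ be the set of processed states and $R(t)$ their greatest depth. For $t\in\mathcal S^\circ$, we have $|Q(t)|=L$ and $Q(t)\subseteq B_{R(t)}(t)$.

**The Limit Tree.** In the branching process $\mathbb T$, each vertex has $\mathrm{Poisson}(\lambda_w)$ children through edges of weight $w$, independently over $w$. We use the following standard decomposition (Athreya and Ney 1972, §I.12).

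- $\mathbb T$ is finite with probability $q$. Conditioned on this, it is the same process with means $q\lambda_w$, whose expected total size is finite.
- Conditioned on $\mathbb T$ being infinite, the vertices with infinitely many descendants form a branching process, the *skeleton*. Its offspring number $J$ is $\mathrm{Poisson}(\lambda(1-q))$ conditioned to be positive, so $\Pr(J=1)=q\lambda$. Its weights are independent with law $\lambda_w/\lambda$. Each skeleton vertex carries an independent copy of the finite version.

## B Proofs of Main Theorems

### B.1 Proof of Theorem 4

Lemmas 6 and 7 describe the graph at large scales. Lemmas 8–10 treat the first $L$ states behind a target.

**Lemma 6.** *There is $\epsilon_0>0$ such that whp no nonempty set $Z$ with $|Z|\le\epsilon_0S$ is closed. Moreover, from any state of such a set, some policy leaves it surely in $O(\ln S)$ steps.*

*Proof.* The probability that some such $Z$ contains at least $3|Z|/2$ edges is at most
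$$\sum_{1\le z\le\epsilon_0S}\binom Sz2^{\Delta z}(z/S)^{3z/2}\le\sum_{1\le z\le\epsilon_0S}\big(e2^\Delta\sqrt{z/S}\big)^z,$$
which is $o(1)$ for small $\epsilon_0$. A closed set contains at least $2|Z|$ edges, so the first claim follows.

Put $Z_0=Z$, and let $Z_{j+1}$ consist of the states of $Z_j$ with at least two edges into $Z_j$. Then $|Z_{j+1}|\le\frac34|Z_j|$, so there are $O(\ln S)$ layers. Since $A\ge2$, a state of $Z_j\setminus Z_{j+1}$ has an action with no edge into $Z_j$. That action moves to an earlier layer or out of $Z$. ∎

**Lemma 7.** *Fix $b>0$. There is a constant $C$ such that the following hold whp, simultaneously for all nonempty sets $X$, states $t$ and reals $r$.*

*(a) If $\Psi(b)>1$ and $n:=|B_r(X)|\ge L|X|$, then $|B_{r'}(X)|\ge(1-\epsilon_0)S$ for $r'=r+b^{-1}\ln(S/n)+C$.*

*(b) If $\Psi(b)<1$ and $|B_r(t)|\le L$, then $|B_{r+x}(t)|\le CLe^{bx}$ for all $x\ge0$.*

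*Proof.* Fix $X$ and list the states $v_1,\dots,v_S$ by Dijkstra's algorithm, run backward from $X$ with fixed tie-breaking. States at infinite distance come last. The *rank* of an edge is the position of its head in this list.

Each $v_{i+1}$ is determined by the edges into $v_1,\dots,v_i$, so the heads can be reconstructed from the ranks. The map from heads to ranks is therefore a bijection, and the ranks are independent and uniform.

For $\mathbf n\in\{0,\dots,S\}^W$, let $F(\mathbf n)$ count the states that have, for some $w$, an edge of weight $w$ and rank at most $n_w$. Write $N(r)=|B_r(X)|$. Balls are initial segments of the list, so
$$F\big((N(r-\ell_w))_w\big)\le N(r)\le|X|+F\big((N(r-\ell_w))_w\big).\tag{1}$$

The variable $F(\mathbf n)$ is a sum of independent indicators. Its mean is
$$\mu=\sum_s\Big(1-\prod_{e\text{ out of }s}(1-n_{w(e)}/S)\Big).$$
With $n_0=\min_wn_w$, this gives
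$$n_0(2-n_0/S)\le\mu\le(1+o(1))\sum_w\lambda_wn_w.\tag{2}$$
If $\max_wn_w\le\epsilon S$, it also gives
$$\mu\ge(1-\Delta\epsilon-o(1))\sum_w\lambda_wn_w.\tag{3}$$

When $n_0\ge L|X|$, Chernoff's inequality bounds the probability of a relative deviation above $(\ln S)^{-1/4}$ by $2\exp(-|X|\ln^{3/2}S/3)$. There are at most $S^j(S+1)^{|W|}$ choices of $(X,\mathbf n)$ with $|X|=j$. Thus whp $F(\mathbf n)=(1+o(1))\mu$, uniformly over all choices with $n_0\ge L|X|$.

(a) Choose $\epsilon$ with $c:=(1-2\Delta\epsilon)\Psi(b)>1$, and let $M=\lfloor\epsilon S\rfloor$. Suppose first that $n<M$. On the interval $0\le x\le\ell^*+b^{-1}\ln(M/n)$, set
$$\phi(x)=ne^{b(x-\ell^*)}\le M,\qquad\rho=\inf_x\frac{\min\{N(r+x),M\}}{\phi(x)}>0.$$
The ratio is at least $1$ for $x\le\ell^*$. For larger $x$, apply (1) and (3) with the arguments of $F$ truncated at $M$. This gives $N(r+x)\ge c\rho\phi(x)$. Hence $\rho\ge\min\{1,c\rho\}$, which forces $\rho\ge1$. So the ball reaches size $M$ by the end of the interval.

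From size at least $\max\{n,M\}$ onward, (1) and (2) show that adding $\ell^*$ to the radius multiplies the size by at least $1+\epsilon_0/2$, until it reaches $(1-\epsilon_0)S$. A constant number of additions suffices.

(b) Take $X=\{t\}$ and set
$$\phi(x)=Le^{b(x+\ell^*)},\qquad\rho=\sup_{x\ge-\ell^*}\frac{\max\{N(r+x),L\}}{\phi(x)}\in[1,\infty).$$
The ratio is at most $1$ for $x\le0$. For $x>0$, apply (1) and (2) with the arguments raised to at least $L$. This gives
$$N(r+x)\le1+(1+o(1))\Psi(b)\rho\phi(x)\le c\rho\phi(x)$$
for a constant $c<1$. Hence $\rho\le\max\{1,c\rho\}$, so $\rho=1$. ∎

In particular, whp *every state reachable from at least $L$ states lies in the core*. Indeed, by (a) with small $b$, the states that cannot reach it form a closed set of size at most $\epsilon_0S$. That set is empty by Lemma 6.

**Lemma 8.** *Fix $0<\zeta\le1/3$. Suppose all edges into some states have been revealed adaptively. Let $V$ contain those states and all tails of those edges, with $|V|\le S^{1-\zeta}$. Search from $t\notin V$, treating $V$ as already seen.*

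*Then every sequence of child counts by weight, with at most $L$ children per step, has $1+o(1)$ times its probability in a search of $\mathbb T$. The estimate is uniform, and it remains true if we also require the search to be clean.*

*Proof.* Given the history, the unrevealed heads are independent and uniform on the unprocessed states. An unseen state $s$ with $d_{s,w}$ edges of weight $w$ therefore becomes a child of weight $w$ with probability $(1+O(S^{-\zeta}))d_{s,w}/S$, independently over $s$.

These probabilities sum to $(1+O(S^{-\zeta}))\lambda_w$, even if any $L$ states are omitted. Summing over distinct choices of children, the probability of counts $(j_w)$ is
$$(1+O(LS^{-\zeta}))\prod_we^{-\lambda_w}\frac{\lambda_w^{j_w}}{j_w!}.$$
Requiring exactly one edge from each child and none from seen states changes this by a factor $1+O(LS^{-\zeta})$. Now multiply over at most $L$ steps. ∎

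**Lemma 9.** *Let $n(r)$ count the vertices of $\mathbb T$ of depth at most $r$, and fix $k>0$.*

*(a) If $\eta>0$ and $q\Psi(-k)<1$, there is a constant $a$ such that, for all $r\ge0$,*
$$\Pr\big(n(r)\le L\text{ and some vertex is deeper than }r\big)=O(L^ae^{-kr}).$$

*(b) If $q\Psi(-k)=1$ and $0\le r=O(\ln S)$, then*
$$\Pr\big(n(r)<L\text{ and }\mathbb T\text{ is infinite}\big)=\Omega(e^{-kr}).$$

*Proof.* (a) Given that $\mathbb T$ is finite,
$$\mathbb E\sum_ve^{k\,\mathrm{depth}(v)}=\sum_{j\ge0}(q\Psi(-k))^j<\infty,$$
and Markov's inequality applies.

Given that $\mathbb T$ is infinite, let $Y(r)$ count the skeleton vertices that are the first on their line of descent to be deeper than $r$. Then $Y(r)=1$ for $r<0$. For $r\ge0$, we have $Y(r)=\sum_{i\le J}Y_i(r-\ell_i)$, where the $\ell_i$ are the lengths at the root and the $Y_i$ are independent copies of $Y$.

By convexity, $f(r)=\mathbb E[Y(r)^{-a}]$ satisfies
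$$f(r)\le\mathbb E[J^{-a}]\sum_w\frac{\lambda_w}\lambda f(r-\ell_w).$$
As $a\to\infty$, $\mathbb E[J^{-a}]\to q\lambda$. So we can fix $a$ with $\mathbb E[J^{-a}]\Psi(-k)\le\lambda$. Induction on $\lfloor r/\eta\rfloor$ then gives $f(r)\le e^{-kr}$. Since $Y(r-\ell^*)\le n(r)$, the conditional probability that $n(r)\le L$ is at most $L^af(r-\ell^*)$.

(b) The numbers $\pi_w=q\lambda_we^{k\ell_w}$ sum to one. Consider a sequence $w_1,\dots,w_j$ whose total length first exceeds $r$ at step $j$. Given that $\mathbb T$ is infinite, the skeleton begins with an unbranched path with these weights with probability
$$\prod_iq\lambda_{w_i}\ge e^{-k(r+\ell^*)}\prod_i\pi_{w_i}.$$
Lengths have positive mean under $\pi$. So, for a suitable $C$, the sequences with $j\le C(r+1)$ have total $\pi$-probability at least $1/2$. Given such a path, $n(r)$ is bounded by the total size of $j$ finite trees, whose expectation is $O(\ln S)=o(L)$. Markov's inequality completes the proof. ∎

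A search that selects a vertex deeper than $r$ has already processed all vertices of depth at most $r$. Under the assumptions of Lemmas 8 and 9(a), it follows that
$$\Pr(\text{a vertex deeper than }r\text{ is selected, and no earlier step has over }L\text{ children})=O(L^ae^{-kr}).\tag{4}$$

**Lemma 10.** *Let $\eta,k,\delta>0$ and $q\Psi(-k)<1$. Whp:*

*(a) $\sum_te^{kR(t)}\le SL^C$ for a constant $C$;*

*(b) no state belongs to more than $S^\delta$ of the sets $Q(t)$.*

*Proof.* We discard outcomes with an in-degree above $L$.

(a) Apply (4) with a slightly larger exponent and integrate over $r$. The expected sum is $O(SL^a)$, and Markov's inequality applies.

(b) Let $h=\lfloor\delta\ln S/(2\ln\Delta)\rfloor$. Any state reaches at most $\Delta S^{\delta/2}$ states within $h$ edges, and a search sees at most $L^2+1$ states.

Suppose $y$ lies in more than $S^\delta$ sets, and fix a constant $K$. We can greedily choose $t_1,\dots,t_K$ with $y\in Q(t_j)$ such that $t_j$ is not reachable within $h$ edges from $V_{j-1}$. Here $V_{j-1}$ is the set of states seen by the searches from $t_1,\dots,t_{j-1}$.

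For $j\ge2$, the search from $t_j$ must reveal an edge out of $V_{j-1}$, because it finds $y$. The first time it does so, it is processing a vertex at least $h$ edges from $t_j$, and so of depth at least $h\eta$. Until then, it agrees with the search that treats $V_{j-1}$ as seen.

Now fix a tuple $(t_1,\dots,t_K)$ and run its searches in order. Given the earlier searches, two events must occur in the $j$th.

1. It selects a vertex of depth at least $h\eta$. By (4), this has probability at most $S^{-c}$, with $c>0$ independent of $K$.
2. At that step or a later one, it reveals an edge out of $V_{j-1}$. This has conditional probability at most $2L\Delta|V_{j-1}|/S=S^{-1+o(1)}$.

A union bound over tuples gives $S^{K-(K-1)(1+c)+o(1)}$, which tends to zero for large $K$. ∎

*Proof of Theorem 4.* Choose $1\le b<\beta$ and $0<k<\kappa$ with $1/b+1/k\le\theta+\delta$. Choose $\eta>0$ so small that $\Psi(b)>1$ and $q\Psi(-k)<1$.

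Given $U$, define $r$ by $e^{kr}=2SL^C/|U|$. By Lemma 10(a), at least half of the states $t\in U$ have $R(t)\le r$. By Lemma 10(b), each $Q(t)$ meets at most $LS^\delta$ of the sets $Q(t')$.

Greedy selection therefore gives $X\subseteq U$ with $|X|\ge|U|/(2LS^\delta)$ whose sets $Q(t)$ are disjoint and lie in $B_r(X)$. Thus
$$|B_r(X)|\ge L|X|\ge|U|/(2S^\delta).$$
By Lemma 7(a), $B_{r'}(U)$ misses at most $\epsilon_0S$ states, where
$$r'=r+b^{-1}\ln(2S^{1+\delta}/|U|)+O(1).$$

Use Lemma 6 to enter this ball, and then attempt a shortest path to $U$. The attempt takes $O(\ln S)+r'/\eta<L$ steps. It succeeds with probability at least $e^{-r'}\ge(|U|/S)^\theta S^{-3\delta}$. Rescaling $\delta$ finishes the proof. ∎

### B.2 Proof of Theorem 3

Lemma 11 limits every policy near a target, and Lemma 12 supplies a target behind a long corridor.

**Lemma 11.** *Let $\eta=0$ and $\delta>0$. There is $C$ such that the following holds whp for every $t$ and every integer $0\le r\le L$. Suppose $B=B_r(t)$ has at most $S^{1-\delta}$ states, and either $\beta<\infty$ or $|B|\le L$. Then, under any policy, each entry into $B$ from outside reaches $t$ before leaving $B$ with conditional probability at most $Ce^{-r}$.*

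*Proof.* **The shortest-path tree.** Rank paths to $t$ lexicographically by length, number of edges, and index of the first edge. The first edges of the best paths form a tree on $B$.

Every path in this tree has at most $L^3$ vertices. This is clear if $|B|\le L$. If $\beta<\infty$, Lemma 7(b) started at radius $-1$ gives $|B_0(v)|=O(L)$ for every $v$. A tree path then has $O(L)$ edges of positive length, separated by runs of $O(L)$ edges of length zero.

**Few other edges are accessible.** Condition on a tree that obeys these size and height bounds. This fixes the heads of the tree edges. For each other edge separately, it forbids the heads that would improve the best path from its tail or add a state to $B$. Only heads in $B$ are forbidden. So the other edges remain independent, and each lands in $B$ with probability at most $|B|/S\le S^{-\delta}$.

Call $v\in B$ a *junction* if it has a non-tree edge into $B$. Given $y\in B$, reveal the non-tree edges out of the vertices on its tree path. Whenever one lands in $B$, also examine the tree path from its head.

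At most $K\Delta L^3$ edges are examined up to the $K$th landing. For $K=\lceil4/\delta\rceil$, the probability of $K$ landings is therefore at most
$$(K\Delta L^3S^{-\delta})^K\le S^{-3}.$$
By a union bound over $t,r,y$, whp fewer than $K$ junctions are reachable inside $B$ from any $y$.

**A bound for all policies.** Replace the weights of edges out of junctions by $1$. Let $u(v)$ be the largest product of the modified weights along a path from $v$ to $t$ inside $B$. Set $u=0$ outside $B$, and note that $u(t)=1$.

At a junction, every successor $v'$ has $u(v')\le u(v)$. At any other $v\in B\setminus\{t\}$, only the tree edge stays in $B$, and its weight times the value at its head equals $u(v)$. So, under every policy, $u$ is a supermartingale until the agent hits $t$ or leaves $B$. The success probability from $y$ is at most $u(y)$.

A maximizing path can be taken simple, so $u(y)\le w_{\min}^{-K}e^{-d(y,t)}$. If $y$ is entered from outside $B$, then $d(y,t)>r-\ell^*$. Hence $u(y)\le w_{\min}^{-K-1}e^{-r}$. ∎

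There are at most $n$ entries in $n$ steps. Under the assumptions of Lemma 11, we conclude that
$$H(s,t)=\Omega(e^r)\quad\text{for all }s\notin B_r(t).\tag{5}$$

**Lemma 12.** *Suppose $q\Psi(-k)=1$ and $0<\delta<1/3$. Let $r_0=\lfloor(1-3\delta)k^{-1}\ln S\rfloor$, and let $r=r(S)$ be any deterministic radius. Whp there is $t\in\mathcal S^\circ$ such that:*

*(a) $|B_{r_0}(t)|<L$;*

*(b) if $|B_r(t)|\le S^{1-\delta}$, then no edge out of $t$ ends in $B_r(t)$.*

*Proof.* Run up to $\lfloor S^{1-2\delta}\rfloor$ searches. Start each from an unseen root, and treat all earlier trees as seen. Unless an in-degree exceeds $L$, at most $S^{1-\delta}$ states are ever seen.

Call a search successful if it is clean, lasts $L$ steps, and last processes a vertex deeper than $r_0$. By Lemmas 8 and 9(b), each search succeeds with conditional probability $\Omega(S^{-1+3\delta})$. Excluding steps with more than $L$ children costs only $S^{-\omega(1)}$ here. So whp some search succeeds.

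Stop at the first success, with root $t$. At least $L$ states reach $t$, so $t\in\mathcal S^\circ$. All edges into the processed vertices are tree edges. Hence $B_{r_0}(t)$ consists of the tree vertices of depth at most $r_0$, which proves (a).

No edge out of $t$ has been revealed, since $t$ was unseen and its search was clean. The heads of these edges are uniform on the unprocessed states and independent of the other edges, which determine $B_r(t)$. So (b) fails with probability at most $2\Delta S^{-\delta}$. ∎

*Proof of Theorem 3.* Lemma 12 with any $\eta>0$ shows that the core is nonempty. It is closed, so $|\mathcal S^\circ|>\epsilon_0S$ by Lemma 6.

**Upper bounds.** Repeating the attempt of Theorem 4 with $U=\{t\}$ gives $D\le LS^{\theta+\delta}$.

With the parameters of that proof, Lemma 10(a) gives $e^{kR(t)}\le L^{C+1}$ for all but $S/L$ targets. For such a core target, apply Lemma 7(a) to $B_{R(t)}(t)$ and repeat the same attempt. This gives $H(s,t)\le S^{1/b+o(1)}$ for every $s$, and $b<\beta$ can be taken with $1/b$ arbitrarily close to $1/\beta$.

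**Lower bounds.** Set $\eta=0$. If $\kappa=\infty$, then $\theta=0$ and both bounds are trivial. Otherwise take $r_0$ from Lemma 12 with $k=\kappa$.

Suppose $\beta<\infty$. Fix $b>\beta$ and put
$$r_1=\lfloor(1-2\delta)b^{-1}\ln S\rfloor.$$
Lemma 7(b), started at radius $-1$, gives $|B_{r_1}(t)|\le S^{1-\delta}$ for every $t$. By (5), $H(s,t)=\Omega(e^{r_1})$ for all but $S^{2-\delta}$ pairs. Taking $b$ close to $\beta$ and $\delta$ small proves the typical lower bound. If $\beta=\infty$, that bound is trivial, and we put $r_1=0$.

Now take $t$ from Lemma 12 with $r=r_0+r_1$. If $\beta<\infty$, Lemma 7(b) started at $r_0$ gives $|B_r(t)|\le S^{1-\delta}$. If $\beta=\infty$, then $|B_r(t)|<L$. In both cases some core state lies outside the ball, and (5) gives $D=\Omega(e^r)$. The ratio $r/\ln S$ can be made arbitrarily close to $\theta$. ∎

### B.3 Proof of Theorem 5

(a) We may assume $m\ge L^3$, since $L^3=S^{o(1)}$. Fix a wiring that satisfies Theorem 4 and has $|\mathcal S^\circ|>\epsilon_0S$.

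Call a frozen vector *accurate* if $|\hat p-p|\le p/L$ in every coordinate. By Chernoff's inequality, the probability that any frozen vector is inaccurate is at most $2\Delta Se^{-Lw_{\min}/3}=o(1)$. We analyze the process stopped at the first inaccuracy.

Accurate vectors have the correct supports, and the core is closed and reachable from every state. So Step 2 stops exactly when all core pairs are known.

Before its first unknown pair, a round uses at most $L$ known transitions. The ratio of the empirical to the true probability of such a trajectory lies in
$$[(1-1/L)^L,(1+1/L)^L]\subseteq[1/4,3].$$
The chosen policy therefore has at least $1/12$ of the best true success probability. If $u$ core states still have an unknown action, Theorem 4 shows that the expected wait for the next sample of an unknown pair is at most
$$12LS^\delta(S/u)^\theta.$$

When $j$ core samples are missing, $u\ge\lceil j/(Am)\rceil$. The initial value of $j$ persists for at most $AmS$ waits, during which $u>\epsilon_0S$. Afterward the agent is in the core, and each wait reduces $j$ by one. The expected total time is at most
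$$12LS^\delta Am\Big(\epsilon_0^{-\theta}S+\sum_{u=1}^S(S/u)^\theta\Big)\le mS^{\max\{1,\theta\}+\delta+o(1)}.$$
Apply Markov's inequality and rescale $\delta$.

(b) Collecting the samples takes at least $mA|\mathcal S^\circ|=\Omega(mS)$ steps, which settles the case $\theta\le1$.

For $\theta>1$, take $t$ and $B=B_r(t)$ from the end of the proof of Theorem 3, with $e^r\ge S^{\theta-\delta/2}$. Whp the initial state lies outside $B$. By Lemma 12(b), the agent leaves $B$ immediately after each visit to $t$, so each visit needs its own entry into $B$.

By Lemma 11, the expected number of visits to $t$ in $n$ steps is at most $Cne^{-r}$ under any policy. For $n=mS^{\theta-\delta}$, the probability of $m$ visits is therefore at most $CS^{-\delta/2}=o(1)$. ∎
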